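# Query Pools Are Universal for Worst-Case Sampling from a Search Engine's Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef and Gurevich sample documents from a search engine by submitting queries from a pool that is prepared in advance. Could an algorithm that chooses its queries freely and adaptively do much better? We show that, for worst-case guarantees and given a larger result limit, it cannot, whatever the query language.

Consider an engine that returns top results under an unknown ranking and reports no match counts. Suppose that some algorithm submits $T$ queries, sees $R$ results, and on every corpus of size at most $N$ either samples with error $1/3$ or estimates the size within a factor of $2$. Then there is a random pool of $O(NT)$ queries with the following property. On any corpus of size between $N/2$ and $N$, with probability $1-\varepsilon$, one fixed procedure samples *exactly* uniformly from a $1-2\varepsilon$ fraction of the corpus. It uses $O(T+R/\varepsilon)$ pool queries per sample in expectation, with result limit $O(R/\varepsilon)$. Crude counting thus implies accurate sampling and accurate counting, with no self-reducibility assumption.

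The procedure replaces rejection sampling by a locally computed matching between queries and documents. We also show that two rounds of queries suffice at quadratic cost, that one round can be exponentially worse, and that the increase of the result limit to order $R$ cannot be avoided. Our bounds concern queries, not computation time.

## 1 Introduction

An outside observer who wants to measure a search engine can only submit queries and read the top results. Bharat and Broder [6] asked how such an observer could draw a random document from the index. Bar-Yossef and Gurevich [3] gave samplers with provable guarantees, and closed their paper by asking for much more efficient ones.

Answering this requires knowing what a better sampler could look like. It might walk from document to document, refine overflowing queries, or build new queries out of earlier results. Which of these tactics helps would seem to depend on the query language. In this paper we prove a structure theorem that holds for all query languages at once.

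**The pool-based approach.** The main sampler of [3] draws queries from a fixed collection, called a *pool*. It discards a query that *overflows*, that is, has more matches than the engine will return. It then uses rejection sampling to correct for the number of pool queries that each document matches. The pool is collected from a training corpus, and its quality is established by experiment. It was not known whether a good pool exists whenever efficient sampling is possible by some other method.

**Our contributions.** We prove that it does. In fact, it suffices that some algorithm can tell small corpora from large ones.

> **Main theorem** (informal; see Theorem 14). Fix a query language. Suppose that an algorithm with $T$ queries and $R$ results in total can, on all corpora of size at most $N$ and under all rankings, estimate the size within a constant factor or sample with error $1/3$. Then there is a random pool of $O(NT)$ queries such that the following holds with probability $1-\varepsilon$ for each corpus of size between $N/2$ and $N$. The *matching sampler* of Section 5 is exactly uniform on a $1-2\varepsilon$ fraction of the corpus, and it submits $O(T+R/\varepsilon)$ queries per sample in expectation, with result limit $O(R/\varepsilon)$.

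If the given algorithm has a constant result limit and $\varepsilon$ is constant, the number of queries grows by only a constant factor. Nothing depends on the size of the vocabulary, and the language need not be closed under any operation. The theorem also applies to nearest neighbor interfaces, and, with logarithmic slack, to restricted classes such as corpora with few near-duplicates.

**Building the pool.** We run the given algorithm on a random training corpus of our own and record the regions that it searched exhaustively. These regions must meet every large set of documents with constant probability. Otherwise that set could hide at the bottom of the ranking. They must also be small, because an algorithm that sees $R$ results is affected by at most $R$ documents. A fixed point argument then finds one training distribution whose regions are small on *every* real corpus. The recorded queries form the pool.

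**The matching sampler.** The resulting pool has an expansion property. It implies that every maximal matching between documents and non-overflowing queries covers almost all the documents. We pick a random pool query and output its partner in the matching. Each matched document has exactly one partner, so there are no weights to estimate and no bias to correct. We use the random greedy matching, in which a partner can be found by local exploration.

For example, let $q_1,q_2,q_3$ return $\{x,y\},\{y,z\},\{x,z\}$, and order the edges as $q_1y,\ q_2y,\ q_2z,\ q_3z,\ q_3x,\ q_1x$. Suppose that we pick $q_2$. Its first edge leads to $y$, which has an earlier edge to $q_1$. We submit $q_1$ and learn that it takes $y$. The next edge of $q_2$ leads to $z$, which has no earlier edge, so we output $z$. In the same way, $q_1$ outputs $y$ and $q_3$ outputs $x$.

**Rounds and result limits.** The matching sampler explores the pool adaptively. At quadratic cost, two rounds of queries are enough (Theorem 16). One round is not: there is an interface on which two rounds need $O(1)$ queries for constant accuracy, while one round needs polynomially many queries or results (Theorem 17). In particular, the rejection sampler of [3], whose queries do not depend on the answers, is not universal. Finally, a pool of polynomial size may need a result limit of order $R$ (Theorem 18).

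**Scope.** The theorem transfers a worst-case guarantee from one algorithm to another. It does not make a hard interface easy, and it does not cover algorithms that work only on connected or rapidly mixing corpora. The training distribution is shown to exist, and we do not compute it efficiently.

Section 2 discusses related work, and Sections 3 and 4 set up the tools and the model. Section 5 presents the matching sampler. Section 6 constructs the pool and proves the main theorem. Section 7 treats rounds and result limits, and Section 8 concludes. The longer proofs appear in the appendices.

## 2 Related work

The closest work is [3], which introduced the notions of sampling recall and sampling bias that we use. Estimators with lower bias or cost were developed in [4, 7, 22], and for form-based databases in [10]. These papers design and analyze particular algorithms. They do not compare pools with arbitrary strategies.

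For self-reducible problems, approximate counting and sampling are equivalent [13], and a polynomial-factor estimate can be sharpened to an accurate one [19]. Those reductions restrict the instance recursively, which a general search interface does not permit.

Stockmeyer [20] and Ron and Tsur [18] studied size estimation of a hidden set under specific families of subset queries. Chakraborty et al. [8] studied unrestricted queries that return a witness. For edges of a graph, Adar and Levi [1] proved that sampling and counting have essentially the same cost in two specific query models, and Addanki et al. [2] removed adaptivity in another. We know of no earlier result of either type that holds for every query family. Our theorem is similar in spirit to the canonical testers of Goldreich and Trevisan [12].

We borrow several techniques. Lemma 11(b) is a leave-one-out argument like the sampling lemma of Gärtner and Welzl [11], and Lemma 12 uses Nash's fixed point map [16]. Local evaluation of greedy matchings is due to Nguyen and Onak [17] and was analyzed by Yoshida et al. [21]. Our recursion is essentially the oracle of Behnezhad [5], who bounded the expected number of calls through an edge by a logarithm of the number of vertices. We need a constant bound, which we obtain by adapting a potential function that Dalirrooyfard et al. [9] used for independent sets. The two-round sampler uses the acceptance rule of Karp and Luby [14].

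## 3 Preliminaries

Distances between distributions are total variation distances. A sampler with output distribution $\eta$ on a corpus $D$ has *recall* $|\mathrm{supp}(\eta)|/|D|$. Its *bias* is the distance between $\eta$ and the uniform distribution on $\mathrm{supp}(\eta)$. Its *query cost* is the expected number of queries per sample. We use Wald's identity, Brouwer's fixed point theorem, and the following tail bounds.

**Lemma 1.** *Let $X$ be a sum of independent $[0,1]$-valued random variables, and let $\mu=\mathbb E X$. For every $a\ge0$,*
$$\Pr(X\ge 2\mu+a)\le e^{-a},\qquad \Pr(X\le \mu/2-a)\le e^{-a}.$$

*Proof.* By convexity, $\mathbb E e^{X}\le e^{(e-1)\mu}\le e^{2\mu}$ and $\mathbb E e^{-X}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. Apply Markov's inequality. □

## 4 Formal framework

### 4.1 Search engines

**Definition 2 (Interface and search engine).** An *interface* consists of a finite universe $U$ of possible documents and a set of queries. Each query $q$ has a publicly known score function $\sigma_q:U\to[0,\infty)$, and $x$ *matches* $q$ if $\sigma_q(x)>0$.

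A *search engine* consists of a hidden corpus $D\subseteq U$ and a hidden linear order on $D$, called the *ranking*. Given a query $q$ and a *limit* $k\ge1$, it sorts the matching documents of $D$ by decreasing score and breaks ties by the ranking. It returns the first $k$ documents, or all of them if there are fewer.

An interface is *Boolean* if all scores are $0$ or $1$. Then it is simply an arbitrary family of subsets of $U$, and the order of the results is entirely up to the engine. Keyword and phrase search are of this type. Scores that decrease with distance give nearest neighbor search.

A *$(T,R)$-algorithm*, where $T,R\ge1$, is a randomized adaptive algorithm that, on every engine, submits at most $T$ queries and receives at most $R$ distinct documents. If it always uses limit $k$, we may take $R=Tk$.

### 4.2 Size tests and rough samplers

**Definition 3.** Let $m\ge3n\ge3$ be integers.

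- A *size test at scale $(n,m)$* answers "small" with probability at least $2/3$ on every engine with $|D|\le n$. It answers "large" with probability at least $2/3$ on every engine with $m\le|D|\le m+n$.
- A *rough sampler at scale $(n,m)$* outputs one of the documents it received, or fails. On every engine with $m\le|D|\le m+n$, its output is within distance $1/3$ of uniform on $D$.

For instance, a factor-$2$ size estimator with success probability $2/3$ is a size test at scale $(n,5n)$.

### 4.3 Query pools

**Definition 4 (Pool).** A *pool* $P$ is a finite list of *entries* $e=(q,\theta,S)$. Here $q$ is a query, $\theta\in[0,\infty]$, and $S$ is a subset of the *cell*
$$Z_e=\{x\in U:\sigma_q(x)>\theta\}.$$
The entry is *valid* for a corpus $D$ at limit $K$ if $|Z_e\cap D|<K$.

The set $S$ is a filter that the sampler applies to the results. As in [3], a pool defines a bipartite graph between entries and documents: $e$ is adjacent to $x\in D$ if $x\in S$. We write $\deg(x)$ for the degree of $x$ and $\deg(D)$ for the number of edges. Both count edges to invalid entries too.

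The neighbors of a known document can be computed without any query. Submitting $q$ with limit $K$ reveals whether $e$ is valid, because the documents of $Z_e\cap D$ precede all other results. If $e$ is valid, the answer also reveals all its neighbors. Our samplers use no other information. Their guarantees therefore hold even if the engine breaks ties differently for every query.

**Definition 5 (Expansion).** A pool is *$m$-expanding* for $D$ at limit $K$ if every set of $m$ documents of $D$ is adjacent to at least $|D|$ valid entries.

## 5 Matching sampler

### 5.1 The procedure

Give each pair $(e,x)$ with $x$ in the filter of $e$ an independent uniform *priority* $\rho(e,x)\in(0,1)$. Priorities are drawn when first needed and are kept for all later samples. Almost surely they are distinct.

Imagine scanning the edges in increasing order of priority. A vertex is *free* if it is not yet matched and is not an invalid entry. A scanned edge joins the matching $M$ if both of its endpoints are free. The result is a maximal matching between the documents and the valid entries. Figure 1 evaluates it locally.

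```
Function MatchingSampler(P, K)
  while (true) do
    e := uniformly chosen entry of P
    if (Mate(e, 1) is a document) return that document

Function Mate(u, t)
  if (u is an entry)
    submit its query with limit K
    if (u is invalid) return INVALID
  for each neighbor w of u with ρ(u,w) < t, by increasing ρ(u,w) do
    if (Mate(w, ρ(u,w)) = FREE) return w
  return FREE
```
*Figure 1: The matching sampler. One iteration of the outer loop is called a trial.*

**Proposition 6.** *Suppose that $u$ is not an invalid entry. Then $\mathrm{Mate}(u,t)$ returns the partner that $u$ has after all edges of priority less than $t$ are scanned, or FREE if it has none. Its loop reaches a neighbor $w$ exactly when $\rho(u,w)<t$ and $u$ is free just before $\{u,w\}$ is scanned.*

*Proof.* Use induction on the number of edges of priority less than $t$, which is smaller in every recursive call. The vertex $u$ is matched by the first incident edge whose other endpoint is free when that edge is scanned. By induction, this is the edge at which the loop stops. □

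### 5.2 Recall, bias and cost

**Lemma 7.** *Run $\mathrm{Mate}(e_0,1)$ once for every entry $e_0\in P$. The expected total number of queries is at most $|P|+\deg(D)$.*

The proof appears in Appendix A.

**Theorem 8.** *Suppose that $P$ is $m$-expanding for $D$ at limit $K$, and that $m<|D|$. For every choice of distinct priorities, the matching sampler is exactly uniform on a set of more than $|D|-m$ documents. Its query cost, averaged over the priorities, is at most*
$$\frac{|P|+\deg(D)}{|D|-m}.$$

*Proof.* Suppose that $m$ documents are unmatched. They are adjacent to at least $|D|$ valid entries, and at most $|D|-m$ entries are matched. So one of those entries is unmatched, which contradicts maximality. Hence $|M|>|D|-m$.

Fix the priorities. A trial outputs each matched document with probability exactly $1/|P|$, and outputs no other document. Let $c(e)$ be the number of queries made by $\mathrm{Mate}(e,1)$. By Wald's identity, the expected cost of a sample is
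$$\frac{|P|}{|M|}\cdot\frac1{|P|}\sum_{e\in P}c(e)\le\frac{\sum_{e\in P} c(e)}{|D|-m}.$$
Now apply Lemma 7. □

The cost is essentially the *sum* of the pool size per document and the average degree. For comparison, the bound for rejection sampling in [3, Theorem 24] is at least the *product* of the pool size per document and the result limit.

## 6 From algorithms to pools

Throughout this section we fix an interface, a number $0<\varepsilon\le1/8$, and integers $g\ge3$ and $N\ge g/\varepsilon$. For a given $(T,R)$-algorithm $A$, we set
$$n=\lfloor\varepsilon N/g\rfloor,\qquad m=gn,\qquad \lambda=gR/\varepsilon,\qquad K=R+\lfloor8\lambda\rfloor+1.$$
Note that $m\le\varepsilon N$, that $NR/(n+1)\le\lambda$, and that $K\le9\lambda$. Let $\mathcal D$ be a nonempty family of corpora, each of size at most $N$. The main case is the family of all such corpora.

### 6.1 Training corpora

For a distribution $\pi$ on $\mathcal D$, define
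$$\nu_\pi(x)=\frac1N\Pr_{D\sim\pi}(x\in D),\qquad x\in U,$$
and give the remaining probability to a blank symbol. A *training corpus for $\pi$* is the set $E$ of documents that occur among $n$ independent draws from $\nu_\pi$, ranked by first occurrence. For $C\subseteq U$, let $E+C$ be the engine with corpus $E\cup C$ that ranks $E$ first, followed by $C\setminus E$ in a fixed order.

**Definition 9 (Detector).** $A$ is a *detector* for $\mathcal D$ if the following holds for every $\pi$ and every $m$-element subset $C$ of a member of $\mathcal D$. With probability at least $1/4$ over the training corpus $E$ and the coins, $A$ receives a document outside $E$ when it is run on $E+C$.

**Proposition 10.**

*(a) A size test or a rough sampler at scale $(n,m)$ is a detector for every $\mathcal D$.*

*(b) Let $\mathcal B$ be a nonempty family of subsets of $U$, with capacities $c_B\ge0$. Suppose that $|D\cap B|\le c_B$ for all $D\in\mathcal D$ and $B\in\mathcal B$. Then it suffices that the test or sampler be correct on corpora that have at most $2c_B+\ln(4|\mathcal B|)$ documents in each $B$.*

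*Proof.* (a) Fix $E$. We have $|E|\le n$ and $m\le|E\cup C|\le m+n$. Run a size test on $E$ and on $E+C$ with the same coins. The two answers differ with probability at least $1/3$. The runs can diverge only when the second one receives a document outside $E$.

A rough sampler on $E+C$ outputs a document outside $E$ with probability at least $1-n/m-1/3\ge1/3$.

(b) The number of draws that land in $B$ has mean at most $nc_B/N\le c_B/2$. By Lemma 1 and a union bound, with probability at least $3/4$ every $B$ receives at most $c_B+\ln(4|\mathcal B|)$ draws. In that case both $E$ and $E\cup C$ satisfy the relaxed capacities, and the argument of (a) applies. Finally, $\frac34\cdot\frac13=\frac14$. □

For example, $\mathcal B$ may consist of the near-duplicate neighborhoods of all the elements of $U$. An algorithm that tolerates $O(\log|U|)$ documents per neighborhood is then a detector for corpora with $O(1)$ documents per neighborhood.

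### 6.2 The searched region

Run $A$ on a training corpus $E$. This run is simulated, and involves no real queries. Suppose that the $j$-th query is $q_j$, with limit $k_j$. Let $\theta_j$ be the score of the $k_j$-th result, or $0$ if there are fewer than $k_j$ results. Define
$$Z_j=\{x\in U:\sigma_{q_j}(x)>\theta_j\},\qquad W=\Big(\bigcup_j Z_j\Big)\setminus E.$$
For a Boolean interface, $Z_j$ is the set of all possible matches of $q_j$ if fewer than $k_j$ results came back, and is empty otherwise. In general, $Z_j$ contains fewer than $k_j$ documents of $E$, and all of them were returned.

**Lemma 11.**

*(a) If $A$ is a detector for $\mathcal D$, then $\Pr(W\cap C\ne\emptyset)\ge1/4$ for every $\pi$ and every $m$-element subset $C$ of a member of $\mathcal D$.*

*(b) If $X\sim\nu_\pi$ is independent of $E$ and of the coins, then $\Pr(X\in W)\le R/(n+1)$.*

*Proof.* (a) Suppose that $W\cap C=\emptyset$. Then each document of $C\setminus E$ has score at most $\theta_j$ under $q_j$. If $\theta_j=0$, it does not match $q_j$. Otherwise it comes after the $k_j$ results from $E$, because it is ranked below all of $E$.

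By induction on $j$, the run on $E+C$ with the same coins coincides with the run on $E$. It therefore receives no document outside $E$. By Definition 9, this has probability at most $3/4$.

(b) Fix the coins, and draw $X_0,\dots,X_n$ independently from $\nu_\pi$. Let $F$ be the corpus formed from all these draws, ranked by first occurrence. Let $E_i$ be the corpus formed without the draw $X_i$, and let $W_i$ be the region defined by the run on $E_i$. Call $i$ *critical* if $X_i\in W_i$. In that case $X_i$ is a document that occurs only once, and $E_i$ is obtained from $F$ by deleting it.

We claim that if $i$ is critical, then the run on $F$ receives $X_i$. Suppose that it does not. Deleting a document that is never returned changes no answer, so the runs on $F$ and on $E_i$ coincide. Some cell $Z_j$ of this run contains $X_i$. Now $Z_j$ contains at most $k_j$ documents of $F$, and they precede all the other documents under $q_j$. So $q_j$ returns $X_i$, a contradiction.

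Hence at most $R$ indices are critical. By symmetry, each index is critical with probability at most $R/(n+1)$. Now average over the coins. □

### 6.3 Choosing the training distribution

Lemma 11(b) shows that $W$ is small on corpora drawn from $\pi$. We need it to be small on all corpora.

**Lemma 12.** *There is a distribution $\pi$ on $\mathcal D$ for which $\mathbb E|W\cap D|\le\lambda$ for every $D\in\mathcal D$.*

*Proof.* Let $f(\pi,D)$ be the value of $\mathbb E|W\cap D|$ when the training corpus is drawn for $\pi$. This is a polynomial in $\pi$. By Lemma 11(b), every $\pi$ satisfies
$$\sum_D\pi(D)f(\pi,D)=N\Pr(X\in W)\le\frac{NR}{n+1}\le\lambda.\tag{1}$$
Put $h_D(\pi)=\max\{0,f(\pi,D)-\lambda\}$ and $h(\pi)=\sum_Dh_D(\pi)$. The map
$$\pi\ \longmapsto\ \Big(\frac{\pi(D)+h_D(\pi)}{1+h(\pi)}\Big)_{D\in\mathcal D}$$
is a continuous map from a finite-dimensional simplex to itself, so it has a fixed point $\pi$. At this point $\pi(D)h(\pi)=h_D(\pi)$ for every $D$. If $h(\pi)>0$, then $f(\pi,D)>\lambda$ throughout the support of $\pi$, which contradicts (1). Hence $h(\pi)=0$. □

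### 6.4 The pool

Fix the distribution $\pi$ of Lemma 12. One run of $A$ on a fresh training corpus yields a *batch* of entries $(q_j,\theta_j,S_j)$, where
$$S_j=Z_j\setminus(E\cup Z_1\cup\dots\cup Z_{j-1}).$$
The sets $S_j$ partition $W$. We pad the batch to exactly $T$ entries with entries whose cells are empty.

**Theorem 13.** *Let $A$ be a detector for $\mathcal D$.*

*(a) Let $P$ consist of $64N$ independent batches. For each $D\in\mathcal D$, with probability at least $1-\varepsilon$, the pool is $m$-expanding for $D$ at limit $K$ and satisfies $\deg(D)\le130\lambda N$.*

*(b) Let $L=\lceil\ln(4|U|)\rceil$. There is a single pool of $64NLT$ entries that is $m$-expanding at limit $K$, with $\deg(D)\le130\lambda NL$, for all $D\in\mathcal D$ simultaneously.*

The proof appears in Appendix B.

### 6.5 The main theorem

**Theorem 14.** *Suppose that some $(T,R)$-algorithm is a size test or a rough sampler at scale $(n,m)$. Then there is a random pool of $64NT$ entries, independent of the engine, with the following property. For every engine with $N/2\le|D|\le N$, with probability at least $1-\varepsilon$ over the pool, the matching sampler with limit $K\le9gR/\varepsilon$ has*
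$$\text{bias } 0,\qquad \text{recall at least } 1-2\varepsilon,\qquad \text{query cost } O(T+gR/\varepsilon).$$
*The constant in the $O(\cdot)$ is absolute. If the algorithm is only assumed to be a detector for $\mathcal D$, the same conclusion holds for the engines as above with $D\in\mathcal D$.*

*Proof.* By Proposition 10(a), it suffices to prove the last sentence. Apply Theorem 8 to the pool of Theorem 13(a). Fewer than $m\le\varepsilon N\le2\varepsilon|D|$ documents are missed. Since $|D|-m\ge N/4$, the cost is at most $4(64T+130\lambda)$. □

The same pool also gives accurate size estimates, and for this only an upper bound on the size is needed.

**Corollary 15.** *Suppose that some $(T,R)$-algorithm is a size test or a rough sampler at scale $(n,m)$. On every engine with $|D|\le N$, one can estimate $|D|$ to within $2\varepsilon N$, with probability at least $3/4$, using $O((T+\lambda)/\varepsilon^2)$ pool queries of limit $K$.*

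*Proof.* Suppose that the pool has the properties in Theorem 13(a). As in Theorem 8, $|D|-m<|M|\le|D|$. Run $\tau=\lceil20|P|/(\varepsilon^2N)\rceil$ trials, and output $|P|$ times the fraction of trials that succeed.

Given the priorities, this estimate has mean $|M|$ and variance at most $|P||M|/\tau\le\varepsilon^2N^2/20$. So it is within $\varepsilon N$ of $|M|$ with probability at least $19/20$. By Lemma 7, the expected number of queries is at most $\tau(1+\deg(D)/|P|)=O((T+\lambda)/\varepsilon^2)$. We abort at $20$ times this bound. The total failure probability is at most $\varepsilon+1/20+1/20<1/4$. □

**Remark (Fixed result limits).** Suppose that a query may exclude named documents. Then a query of limit $K$ can be simulated by $K$ queries of limit $1$, and the query cost in Theorem 14 becomes $O((T+\lambda)\lambda)$, with no increase in the limit. On any interface, the same expression bounds the number of results read. So the overhead remains polynomial when every result is charged for.

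**Remark (Public pools).** The pool of Theorem 13(b) costs an extra factor of $O(\log|U|)$, but it can be published in advance. The guarantees of Theorem 8 then hold even if the engine chooses its corpus from $\mathcal D$, and its ranking, after seeing the pool.

## 7 Rounds and result limits

An algorithm works in *rounds* if the queries of each round depend only on its coins and on the answers from earlier rounds.

**Theorem 16.** *In the setting of Theorem 14, and with the same probability over the pool, there is a two-round sampler that submits $O(T\lambda+\lambda^2/\varepsilon)$ pool queries of limit $K$ in expectation. It succeeds with probability at least $19/20$. Conditioned on success, it has bias $0$ and recall at least $1-4\varepsilon$.*

*Proof.* Take a pool with the properties in Theorem 13(a), and put $\Delta=130\lambda/\varepsilon$. Call $x\in D$ *eligible* if $\deg(x)\le\Delta$ and $x$ has a valid neighbor. At most $\varepsilon N$ documents fail the first condition. By expansion, fewer than $m$ fail the second. So at least $|D|-2\varepsilon N\ge N/4$ documents are eligible.

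A trial chooses $e\in P$ and $i\in\{1,\dots,K\}$ uniformly, and submits $e$ in the first round. It continues only if $e$ is valid, has an $i$-th neighbor $x$ in a fixed order of $U$, and $\deg(x)\le\Delta$. In the second round it submits all the entries adjacent to $x$. It accepts $x$ if $e$ is the first valid one among them in the order of $P$.

Each eligible document is accepted with probability exactly $1/(|P|K)$, and no other document is accepted. A trial submits at most $\Delta\deg(D)/(|P|K)$ second-round queries in expectation.

Run $12|P|K/N=768TK$ trials in parallel, and output the document of the first accepting trial. All trials fail with probability at most $e^{-3}<1/20$. The second round costs at most $12\Delta\deg(D)/N=O(\lambda^2/\varepsilon)$ queries in expectation. □

The next theorem shows that the second round is necessary.

**Theorem 17.** *For every sufficiently large $N$ there is a Boolean interface with the following properties.*

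*(a) Whenever $21n\le N$, a single query of limit $1$ gives a size test at scale $(n,20n)$.*

*(b) Suppose that a one-round algorithm submits $t$ queries of limit at most $k$, and that its output is within distance $1/20$ of uniform on every engine with $N/2\le|D|\le N$. Then $t(k+\ln N)=\Omega(N^{1/4})$.*

By (a) and Theorem 16, two rounds achieve any constant accuracy on this interface with $O(1)$ queries of limit $O(1)$.

The larger result limit is necessary as well, no matter how the pool is used.

**Theorem 18.** *Let $N$ be sufficiently large and even, and let $t$ be an integer with $100\ln N\le t\le N/2$. There is a Boolean interface with the following properties.*

*(a) Whenever $21n\le N$, there is a size test at scale $(n,20n)$ that submits $O(t)$ queries of limit $1$.*

*(b) For every random set of at most $N^4$ queries, there is an engine with $N/2\le|D|\le N$ on which, with probability at least $1/2$, these queries together return at most half of $D$ under any limit $k\le t/20$.*

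Here $R=O(t)$. So for constant $\varepsilon$ and $g$, the limit in Theorem 14 is optimal up to a constant factor. Theorems 17 and 18 are proved in Appendix C.

## 8 Conclusions

On any interface, a worst-case size test or rough sampler can be turned into a pool, and the pool supports accurate sampling and counting through one fixed procedure. Given a proportionally larger result limit, a sampler with worst-case guarantees can therefore be sought by designing a pool. Adaptivity is needed only to explore that pool, and two rounds of it suffice at quadratic cost.

Three questions remain. We do not know whether the term $R/\varepsilon$ in the query cost is necessary when $R$ is much larger than $T$. We do not know whether the quadratic cost of two rounds is necessary. Finally, it would be useful to find the training distribution of Lemma 12 efficiently for natural query languages.

## A Matching sampler – Proofs

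**Lemma 7 (restated).** *Run $\mathrm{Mate}(e_0,1)$ once for every entry $e_0\in P$. The expected total number of queries is at most $|P|+\deg(D)$.*

*Proof.* The top-level calls submit $|P|$ queries. Every other query is submitted when a call at a document $x$ makes a call at an adjacent entry $e$. Fix such an edge $\{x,e\}$. It suffices to show that $x$ calls $e$ at most once in expectation, summed over all the runs.

Consider walks $\omega=(u_0,\dots,u_\ell)$ with distinct edges, where $\ell\ge1$ and $(u_{\ell-1},u_\ell)=(x,e)$. At any moment of the scan, we use the following terms.

- $\omega$ is *complete* if its edges have all been scanned, in order from last to first, and each $u_i$ with $i<\ell$ was free just before $\{u_i,u_{i+1}\}$ was scanned.
- $\omega$ is *pending* if $u_0$ is free, the edge $\{u_0,u_1\}$ has not been scanned, and either $\ell=1$ or $(u_1,\dots,u_\ell)$ is complete.

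By Proposition 6, the call stack of each call from $x$ to $e$ is a walk that is complete at the end of the scan. Different calls have different stacks.

Let $\Phi$ be the number of complete walks plus the number of pending walks. Initially $\Phi=1$, since only $(x,e)$ is pending. We show that $\Phi$ is a martingale.

Given the scan so far, the next edge is uniform among the unscanned edges. For a pending walk $\omega=(u,w,\dots)$, let
$$J(\omega)=\{z\ne w:\ z\text{ is free and }\{z,u\}\text{ is an unscanned edge}\}.$$
There are three cases.

1. The next edge is $\{u,w\}$. Then $\omega$ changes from pending to complete. This step can change the status of $u$ and $w$ only. So the walks $(z,u,w,\dots)$ with $z\in J(\omega)$, and no other extensions of $\omega$, become pending. The contribution to the change in $\Phi$ is $+|J(\omega)|$.
2. The next edge is $\{z,u\}$ with $z\in J(\omega)$. Both endpoints are free, so $u$ becomes matched and $\omega$ stops being pending. The contribution is $-1$. There are $|J(\omega)|$ such edges.
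3. The next edge is any other edge. Then $u$ stays free and $\omega$ stays pending. The contribution is $0$.

These cases account for every change in $\Phi$. Indeed, a complete walk stays complete, and a walk can become complete only if it was pending. A walk $(u_0,\dots,u_\ell)$ can become pending only at the step in which $(u_1,\dots,u_\ell)$ becomes complete.

The expected contribution of each pending walk is zero, so $\Phi$ is a martingale. No walk is pending at the end of the scan. Hence the expected number of complete walks at the end is $1$. □

## B From algorithms to pools – Proofs

**Theorem 13 (restated).** *Let $A$ be a detector for $\mathcal D$. (a) For each $D\in\mathcal D$, with probability at least $1-\varepsilon$, a pool of $64N$ independent batches is $m$-expanding at limit $K$ and satisfies $\deg(D)\le130\lambda N$. (b) Some pool of $64NL$ batches is $m$-expanding at limit $K$, with $\deg(D)\le130\lambda NL$, for all $D\in\mathcal D$.*

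*Proof.* Fix $D\in\mathcal D$ and a set $C\subseteq D$ of size $m$, and consider one batch. By Lemma 12 and Markov's inequality, $|W\cap D|\le8\lambda$ with probability at least $7/8$.

The cells of the batch together contain at most $R$ documents of $E$, because all such documents were returned to $A$. So when $|W\cap D|\le8\lambda$, each cell contains at most $R+\lfloor8\lambda\rfloor<K$ documents of $D$, and every entry of the batch is valid. By Lemma 11(a), $W$ meets $C$ with probability at least $1/4$. Since the filters partition $W$,
$$\Pr(\text{the batch has a valid entry adjacent to }C)\ge1/8.\tag{2}$$

(a) By (2), the number of batches with a valid entry adjacent to $C$ has mean at least $8N$. By Lemma 1, it is at most $N$ with probability at most $e^{-3N}$. There are at most $2^N$ choices of $C$, so expansion fails with probability at most $e^{-2N}$.

Each batch contributes $|W\cap D|\le N$ edges. Thus $\deg(D)/N$ is a sum of independent $[0,1]$-valued variables, with mean at most $64\lambda$. By Lemma 1, it exceeds $130\lambda$ with probability at most $e^{-2\lambda}$.

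Both $N$ and $\lambda$ are at least $1/\varepsilon$. The total failure probability is therefore at most $2e^{-2/\varepsilon}\le\varepsilon$.

(b) Take $64NL$ independent batches. For a given pair $(D,C)$, the same argument bounds the probability that expansion fails by $e^{-3NL}$. There are at most $(2|U|+1)^N\le e^{NL}$ such pairs.

For $x\in U$, let $p(x)=\Pr(x\in W)$. The number of entries whose filter contains $x$ is binomial with mean $64NLp(x)$. By Lemma 1, it exceeds $128NLp(x)+2L$ with probability at most $e^{-2L}$.

Since $e^{-2NL}+|U|e^{-2L}<1$, some pool avoids all these bad events. For that pool and every $D\in\mathcal D$, Lemma 12 gives
$$\deg(D)\le128NL\sum_{x\in D}p(x)+2NL\le130\lambda NL.\qquad\square$$

## C Rounds and result limits – Proofs

### C.1 Proof of Theorem 17

We use the following result of Lubotzky, Phillips and Sarnak [15]. Let $p,q\equiv1\pmod4$ be primes, with $q$ sufficiently large and $p$ a quadratic residue modulo $q$. Then there is a $(p+1)$-regular graph of girth at least $2\log_pq$ in which every adjacency eigenvalue but the top one has absolute value at most $2\sqrt p$.

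Choose $p\ge4N^2$ and a large enough $q$. We obtain a regular graph $G$ with vertex set $V$ and girth greater than $N$. The nontrivial eigenvalues of its random walk have absolute value at most $1/N$.

The universe $U$ is the edge set of $G$, so $|U|\ge N^4$. A query is a set $S\subseteq V$, and it matches the edges that have an endpoint in $S$.

**Part (a).** Put each vertex in $S$ independently with probability $1/(10n)$, and answer "large" if there is a result. A corpus with at most $n$ edges gives a result with probability at most $1/5$. A corpus with between $20n$ and $21n\le N$ edges is a forest, so it covers at least $20n$ vertices. It gives a result with probability at least $1-e^{-2}>2/3$.

**Part (b).** Suppose for contradiction that $t(k+\ln N)=o(N^{1/4})$ along some sequence of values of $N$. Put $r=\lfloor0.3N\rfloor$ and $\ell=\lceil\sqrt r\rceil$. A *random star* consists of a uniform vertex, called the center, and the edges to $\ell$ independent uniform neighbors, called the leaves. Draw independently:

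- $E$, consisting of $r$ independent uniform edges;
- $F_0$, consisting of a $\mathrm{Poisson}(r)$ number of independent uniform edges;
- $F_1$, consisting of a $\mathrm{Poisson}(2r/\ell)$ number of independent random stars.

For $b\in\{0,1\}$, let $D_b=E\cup F_b$. Rank $E$ first and the remaining documents after it, each part in a fixed order of $U$.

With probability $1-o(1)$ no edge is drawn twice, because the expected number of coincidences is $O(N^2/|U|+r\ell/p)=o(1)$. Thus, with probability $1-o(1)$, we have $|D_0|=(2+o(1))r$ and $|D_1|=(3+o(1))r$. Both sizes lie between $N/2$ and $N$. By the accuracy assumption, the output belongs to $E$ with probability at least $1/2-1/20-o(1)$ on $D_0$, and at most $1/3+1/20+o(1)$ on $D_1$. We show that these two probabilities differ by $o(1)$, which is a contradiction.

Fix the coins, and hence the queries. Call a query *dense* if it contains at least a $2(k+\ln N)/r$ fraction of $V$. By Lemma 1, a dense query matches more than $k$ of the draws of $E$, except with probability at most $1/N$. So with probability $1-o(1)$, all dense queries are answered from $E$ alone.

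Let $S$ be the union of the other queries. Its density is $\alpha=|S|/|V|\le h/r$, where $h=2t(k+\ln N)=o(r^{1/4})$. It remains to couple $F_0$ and $F_1$ so that, with probability $1-o(1)$, they have the same edges touching $S$. Under such a coupling, and with the same $E$, all the answers agree with probability $1-o(1)$.

Let $v$ be a uniform vertex, and let $u,u'$ be independent uniform neighbors of $v$. The eigenvalue bound gives
$$\Pr(v,u\in S)\le\beta,\qquad\Pr(u,u'\in S)\le\beta,\qquad\text{where }\beta=\alpha^2+\alpha/N\le2h^2/r^2.$$
Call an edge *crossing* if exactly one of its endpoints is in $S$.

In $F_0$, the expected number of draws with both endpoints in $S$ is at most $r\beta=o(1)$. The crossing draws form a Poisson process with intensity $r/|U|$ on each crossing edge.

In $F_1$, call a star *simple* if its center is outside $S$ and exactly one of its $\ell$ leaf draws is in $S$. The expected number of stars that touch $S$ and are not simple is at most
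$$\frac{2r}{\ell}\,(\alpha+\ell^2\beta)=O(h^2/\sqrt r)=o(1).$$
Each simple star contributes one crossing edge, and these edges form a Poisson process. Its intensity on $\{u,v\}$, where $u\in S$ and $v\notin S$, is
$$2r\cdot\Pr(\text{the center is }v,\ \text{the first leaf is }u,\ \text{and no other leaf is in }S).$$
Without the last condition, this would equal $2r/(2|U|)=r/|U|$. The last condition lowers the total intensity by at most $2r\ell\beta=o(1)$.

The two Poisson processes can therefore be coupled to agree with probability $1-o(1)$. All the estimates are uniform over the coins, so the proof is complete. □

### C.2 Proof of Theorem 18

Let $U=Y\cup H$, where $Y$ and $H$ are disjoint, $|Y|=2N$, and $|H|=N/2$. The queries are the subsets of $U$ that either miss $H$ or contain at least $t$ elements of $Y$.

**Part (a).** Submit $100t$ uniformly random singletons from $Y$, in order to find a set $Y_0$ of $t$ elements that are not in $D$. Until this is done, each attempt finds a new such element with probability at least $(2N-N-t)/(2N)\ge1/4$. By Markov's inequality, the search fails with probability at most $1/25$. In that case answer "small".

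Otherwise, submit the union of $Y_0$ and a random subset of $U$ that contains each element independently with probability $1/(10n)$. Answer "large" if there is a result. The error probability is at most $1/10$ when $|D|\le n$, and at most $1/25+e^{-2}<1/3$ when $20n\le|D|\le21n$.

**Part (b).** Let $D$ contain all of $H$, and let it contain each element of $Y$ independently with probability $1/5$. Rank the elements of $Y$ first. With probability $1-o(1)$ we have $|D\cap Y|\le N/2$. In that case $N/2\le|D|\le N$, and $H$ is at least half of $D$.

A query that meets $H$ contains at least $t/5$ elements of $D\cap Y$ in expectation. By Lemma 1, it contains more than $t/20$ of them, except with probability at most $e^{-t/20}\le N^{-5}$. When it does, it returns no element of $H$ under any limit $k\le t/20$.

By a union bound, with probability $1-o(1)$ none of the at most $N^4$ queries returns an element of $H$. Averaging over $D$ gives a fixed engine with the stated property. □
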